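\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Href}[2]{\hyperref[#2]{#1~\ref{#2}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\enorm}[1]{\left|#1\right|}
\newcommand{\iprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ball}{\mathbf B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\numberwithin{equation}{section}

\title[No-dimensional theorems at the Euclidean rate]{No-dimensional theorems at the Euclidean rate. Return of the iterated logarithm}
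\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a Banach space of type $2$, random sampling proves the no-dimensional Carath\'eodory theorem with the Euclidean error $O(1/\sqrt k)$, and the no-dimensional Helly theorem in the dual space with the same error. We determine how far beyond type $2$ these estimates can reach. We construct a space that satisfies both of them, but in which sampling has error of order $\sqrt{\ln\ln k/k}$. We then show that this example is extremal: either estimate forces the type $2$ constant on $n$ vectors to be $O(\sqrt{\ln\ln n})$.

As applications, we show that $\sqrt{\ln\ln n}$ is the largest possible order of growth of these constants in spaces of infratype $2$ and in spaces of weak type $2$, and that the $d$-dimensional subspaces of a weak Hilbert space are $O(\ln\ln d)$-Euclidean.
\end{abstract}

\maketitle

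\section{Introduction}

In the classical theorems of Carath\'eodory and Helly, the dimension dictates how many points or sets have to be considered. Adiprasito, B\'ar\'any, Mustafa, and Terpai~\cite{ABMT} showed that in a Euclidean space one may instead fix this number $k$ and accept an error of $1/\sqrt k$.

We use the terminology of Ivanov~\cite{IvaA} for the corresponding statements in a real Banach space $X$ with unit ball $\ball_X$. A sequence $\{R_k\}$ is a \emph{Carath\'eodory sequence} of $X$ if every $Q\subset\ball_X$ with $0\in\conv Q$ contains $k$ points, not necessarily distinct, whose mean has norm at most $R_k$. A sequence $\{r_k\}$ is a \emph{Helly approximation sequence} of $X$ if, for every finite family of convex sets in which any $k$ or fewer members meet inside $\ball_X$, some point is within distance $r_k$ of all the members.

All the applications in~\cite{IvaA}, to sketching, regression, and quantum feasibility, rest on sequences of the form $\{A/\sqrt k\}$. We call this the \emph{Euclidean rate}. In~\cite{IvaA} it is derived from quadratic bounds on the moduli of smoothness and convexity, but less is needed. Let $T_2(X,n)$ be the least $T$ such that
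\[
\Big(\E\Big\|\sum_{i=1}^n\eps_ix_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_{i=1}^n\norm{x_i}^2\Big)^{1/2}
\qquad\text{for all }x_1,\dots,x_n\in X,
\]
where the $\eps_i$ are independent random signs. The space has \emph{type $2$} if $T_2(X):=\sup_nT_2(X,n)$ is finite. By symmetrization, independent copies $\xi_1,\dots,\xi_k$ of a finitely valued centered random point of $\ball_X$ satisfy
\begin{equation}\label{eq:maurey}
\E\norm{\frac{\xi_1+\dots+\xi_k}{k}}\le\frac{2\,T_2(X,k)}{\sqrt k}.
\end{equation}
This is Maurey's proof~\cite{Pis80} that type $2$ gives the Euclidean rate in Carath\'eodory's theorem. By~\cite{IvaB}, type $2$ of the dual space gives the Euclidean rate in Helly's theorem.

The purpose of this note is to find out how much room is left beyond this criterion. The answer is a factor of order $\sqrt{\ln\ln k}$, and no more.

\subsection{An example and a matching bound}

A space has \emph{infratype $2$} with constant $I$ if any vectors $x_1,\dots,x_n$ in it admit signs for which $\norm{\sum\pm x_i}\le I(\sum\norm{x_i}^2)^{1/2}$.

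\begin{thm}[A space in which sampling is not optimal]\label{thm:example}
There are a separable reflexive Banach space $Z$ and constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] The space $Z$ has infratype $2$.
\item[\textup{(ii)}] The sequence $\{C/\sqrt k\}$ is a Carath\'eodory sequence of $Z$ and a Helly approximation sequence of $Z^*$.
\item[\textup{(iii)}] For every sufficiently large $k$ there is a set $Q_k=-Q_k\subset\ball_Z$ of at most $2k$ points such that independent uniform points $\xi_1,\dots,\xi_k$ of $Q_k$ satisfy
\[
\norm{\frac{\xi_1+\dots+\xi_k}{k}}\ge c\,\sqrt{\frac{\ln\ln k}{k}}
\]
with probability tending to one as $k\to\infty$.
\end{enumerate}
\end{thm}

Our second result says that no space with the Euclidean rate is farther from type $2$ than $Z$.

\begin{thm}[The Euclidean rate almost forces type $2$]\label{thm:upper}
For every $A\ge1$ there is a constant $C(A)$ with the following property. Suppose that $\{A/\sqrt k\}$ is a Carath\'eodory sequence of $X$, or that $X=Y^*$ and $\{A/\sqrt k\}$ is a Helly approximation sequence of $Y$. Then
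\[
T_2(X,n)\le C(A)\sqrt{\ln\ln n}\qquad\text{for all }n\ge3.
\]
If, in addition, $X$ has finite dimension $d\ge3$, then $T_2(X)\le C(A)\sqrt{\ln\ln d}$.
\end{thm}

By~\eqref{eq:maurey}, sampling in such a space has expected error $O(\sqrt{\ln\ln k/k})$, which matches \Href{Theorem}{thm:example}(iii). The bound in terms of the dimension has the optimal order as well, as one sees from a $d$-dimensional subspace of $Z$ containing $Q_d$.

\subsection{Applications to infratype and weak type}

Ivanov and Kadets~\cite{IK} proved that the exponents given by the supremal type cannot be improved in no-dimensional theorems. They also observed that infratype can replace type in the upper bounds. For $p<2$ this gives nothing new, because infratype $p$ implies type $p$ by a theorem of Talagrand~\cite{Tal92}. For $p=2$, Talagrand~\cite{Tal04} constructed a symmetric sequence space of infratype $2$ that fails type $2$. Thus, it was already known that the Euclidean rate does not imply type $2$. Our contribution is the exact order of the gap. We make no claim about the growth of the type constants in Talagrand's space, and we do not require our space to be symmetric.

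The earlier upper bounds known to us are logarithmic. Mendelson and Vershynin~\cite{MV} bounded the ratio of the type $2$ and infratype $2$ constants of a $d$-dimensional space by a power of $\ln d$. For the spaces of weak type $2$, introduced by Milman and Pisier~\cite{MiP}, the classical estimate is $T_2(X,n)=O(\ln n)$; see~\cite{Pis89}. These bounds are linear in the constant appearing in the hypothesis, whereas we do not track the dependence of $C(A)$ on $A$. For a fixed space, our method replaces the logarithm by an iterated one. The definitions are recalled in \Href{Section}{sec:facts}.

\begin{thm}[Infratype $2$, weak type $2$, and weak Hilbert spaces]\label{thm:weak}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If $X$ has infratype $2$ or weak type $2$, then $T_2(X,n)=O(\sqrt{\ln\ln n})$. The space $Z$ belongs to both classes and satisfies $T_2(Z,n)\ge c\sqrt{\ln\ln n}$ for some $c>0$ and all $n\ge3$.
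\item[\textup{(ii)}] If $X$ is a weak Hilbert space, then every subspace of $X$ of dimension $d\ge3$ is at Banach--Mazur distance at most $C(X)\ln\ln d$ from $\ell_2^d$.
\end{enumerate}
\end{thm}

In part~(ii), the previous general bound known to us is again logarithmic~\cite{Pis88}. For weak Hilbert lattices, a much slower growth was proved by Nielsen and Tomczak-Jaegermann~\cite{NT}. We do not claim that~(ii) is sharp.

In \Href{Section}{sec:rate} we relate the Euclidean rate to signs and to small ball probabilities. The space $Z$ is built in \Href{Section}{sec:example}. \Href{Section}{sec:trick} contains the main idea of the upper bound, which is to use the hypothesis twice: first for the given vectors, and then for their balanced sums. The proofs are completed in \Href{Section}{sec:final}.

\section{Notation and tools from Banach space theory}\label{sec:facts}

We write $[m]=\{1,\dots,m\}$. The Euclidean norm is $\enorm{\cdot}$, the $\ell_p$ norm is $\norm{\cdot}_p$, and $e_1,e_2,\dots$ is the standard basis. The letter $g=(g_i)$ stands for a standard Gaussian vector of the appropriate dimension. Positive constants $c,C$ may change from line to line. For an operator $v$ from $X$ to a finite-dimensional Euclidean space, put
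\[
w(v):=\E\norm{v^*g}=\E\sup_{x\in\ball_X}\iprod{vx}{g}.
\]
By Jensen's inequality, $\E\norm{v^*\Gamma}\le w(v)$ for every centered Gaussian vector $\Gamma$ whose covariance is at most the identity.

\begin{prp}\label{prp:Bconvex}
Suppose that there are no $x_1,\dots,x_m\in\ball_X$ with $\norm{\sum a_ix_i}\ge\frac12\norm{a}_1$ for all $a\in\R^m$. Then, with $C$ depending only on $m$, all finite sequences $(x_i)$ in $X$ and $(f_i)$ in $X^*$ satisfy
\begin{enumerate}
\item[\textup{(i)}] $\E\norm{\sum g_if_i}\le C\,\E\norm{\sum\eps_if_i}$;
\item[\textup{(ii)}] $\big(\E\norm{\sum\eps_ix_i}^2\big)^{1/2}\le C\sup\big\{\sum h_i(x_i):\ h_i\in X^*,\ \E\norm{\sum g_ih_i}\le1\big\}$.
\end{enumerate}
\end{prp}

Indeed, such a space has type $p>1$, with $p$ and the type constant depending only on $m$~\cite{Pis73}. Hence its dual has finite cotype, and~(i) is a theorem of Maurey and Pisier~\cite{MaP}. Part~(ii) is Pisier's $K$-convexity theorem~\cite{Pis82} combined with~(i). The constants are uniform because these theorems also apply to the $\ell_2$-sum of any sequence of such spaces.

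\begin{prp}\label{prp:gauss}
Let $K\subset\R^m$ be a closed symmetric convex set with non-empty interior.
\begin{enumerate}
\item[\textup{(i)}] $\Prob(g\in K+y)\le\Prob(g\in K)$ for every $y\in\R^m$.
\item[\textup{(ii)}] $\E\,[\Psi(g)\mid g\in K]\le\E\Psi(g)$ for every non-negative convex function $\Psi$.
\item[\textup{(iii)}] If $K$ is bounded, then $(\vol K)^{1/m}\le\frac Cm\,\E\max_{y\in K}\iprod{g}{y}$ with an absolute constant $C$.
\end{enumerate}
\end{prp}

These are the inequalities of Anderson~\cite{And}, Harg\'e~\cite{Har}, and Urysohn (see~\cite[Chapter~1]{Pis89}). The next result is the subgaussian form of Banaszczyk's theorem, given by the Gram--Schmidt walk of Bansal, Dadush, Garg, and Lovett~\cite{BDGL}.

\begin{prp}\label{prp:GS}
For any vectors $q_1,\dots,q_n$ in a Euclidean unit ball there are random signs $\sigma_1,\dots,\sigma_n$, in general dependent, such that $\E\exp\iprod{\sum\sigma_iq_i}{y}\le\exp(20\enorm{y}^2)$ for every $y$. In particular, the $L_3$ norm of $\iprod{\sum\sigma_iq_i}{y}$ is at most $C\enorm y$ with an absolute constant $C$.
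\end{prp}

The remaining notions are needed only for \Href{Theorem}{thm:weak}; we refer to~\cite[Chapters~10--12]{Pis89} for their equivalent forms. A space $X$ has \emph{weak type $2$} if it has non-trivial type and there is $C$ such that, for all $n$ and $l$, every operator $v\colon X\to\ell_2^n$ is within $Cw(v)/\sqrt l$ of an operator of rank less than $l$. It is a \emph{weak Hilbert space} if both $X$ and $X^*$ have weak type $2$.

\begin{prp}\label{prp:pajor}
If $X$ has weak type $2$, then there is $C$ such that, for all $m$ and all $x_1,\dots,x_m\in\ball_X$, the set $\{\sum a_ix_i:\enorm a\le1\}$ is covered by $2^m$ balls of radius $C$ centered in this set.
\end{prp}

This follows from Pajor's estimate $\sqrt m\,e_m(u)\le C\pi_2(u^*)$ for the entropy numbers of operators $u\colon\ell_2^m\to X$; see~\cite{Paj} and~\cite[Chapter~11]{Pis89}. For $ua=\sum a_ix_i$ one has $\pi_2(u^*)\le\sqrt m$.

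\section{The Euclidean rate, signs, and small balls}\label{sec:rate}

We begin with a sufficient condition for the Euclidean rate. Up to the form of the statement it is known, see~\cite{RR} and~\cite{IK}, and we include the usual halving argument for completeness.

\begin{lem}\label{lem:halving}
If $X$ has infratype $2$ with constant $I$, then $\{4I/\sqrt k\}$ is a Carath\'eodory sequence of $X$. If $X$ is also reflexive, it is a Helly approximation sequence of $X^*$.
\end{lem}

\begin{proof}
Let $(x,t)$ lie in the convex hull of a finite set $S\subset\ball_X\times\R$, and let $\delta>0$. We claim that some mean $(x',t')$ of $k$ points of $S$ satisfies
\begin{equation}\label{eq:halving}
\norm{x'-x}\le\frac{7I}{2\sqrt k},\qquad t'\ge t-\delta.
\end{equation}
For large $s$, the point $(x,t)$ is as close as we wish to a mean of $2^sk$ points of $S$. Given $2m$ points, split them into pairs and choose signs for the $m$ differences of their first components. This divides the points into two halves, and the first component of the mean of either half is within $I/\sqrt m$ of that of the whole. Keep the half with the larger mean of the second components. After $s$ steps we obtain~\eqref{eq:halving}, since $\sum_{i\ge0}2^{-i/2}<7/2$. This proves the first assertion.

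Now consider a finite family of convex sets in $X^*$, any $k$ or fewer of which meet inside $\ball_{X^*}$. Put $\rho=4I/\sqrt k$ and suppose that every point of $\ball_{X^*}$ is at distance more than $\rho$ from some member. By separation and weak compactness, there are finitely many affine functions $f\mapsto f(x)+t$ with $x\in\ball_X$, each non-positive on some member, whose maximum exceeds $\rho$ on $\ball_{X^*}$. By the minimax theorem, a convex combination of them is at least $\rho$ on $\ball_{X^*}$. By~\eqref{eq:halving}, a mean of $k$ of them is positive on $\ball_{X^*}$. This is impossible at a common point of the corresponding members.
\end{proof}

In the opposite direction, we will use only the following consequence of the Euclidean rate.

\begin{dfn}\label{dfn:small}
A space $X$ has the \emph{small ball property} with constant $\beta\in(0,1)$ if
\[
\Prob\Big(\Big\|\sum_{i=1}^mg_ix_i\Big\|\le\sqrt m\Big)\ge\beta^m
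\qquad\text{for all $m$ and all }x_1,\dots,x_m\in\ball_X.
\]
\end{dfn}

\begin{lem}\label{lem:small}
Under either assumption of \Href{Theorem}{thm:upper}, the space $X$ has the small ball property with constant $c/A$, where $c$ is absolute. Every space of weak type $2$ has the small ball property.
\end{lem}

\begin{proof}
We first check that either assumption implies the following:
\begin{itemize}
\item[$(*)$] if $Q\subset\ball_X$ is finite and $0\in\conv Q$, then some convex combination of at most $k$ points of $Q$ has norm at most $A/\sqrt k$.
\end{itemize}
Only the Helly case needs an argument. If $(*)$ fails, all these combinations have norm greater than some $\rho>A/\sqrt k$. By the minimax theorem, any $k$ or fewer of the half-spaces $\{y\in Y:x(y)\ge\rho\}$, $x\in Q$, meet inside $\ball_Y$. But every $y\in Y$ satisfies $x(y)\le0$ for some $x\in Q$, and so it is at distance at least $\rho$ from one of them. This is a contradiction.

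Next we show by induction that, if $m$ is a power of two and $x_1,\dots,x_m\in\ball_X$, then $\conv\{\pm x_i\}$ is covered by at most $44^m$ balls of radius $4A/\sqrt m$ centered in the span of the $x_i$. The case $m=1$ is trivial. Given $2m$ vectors and $x\in\conv\{\pm x_i\}$, apply $(*)$ to the points $(\pm x_i-x)/2$. It shows that $x$ is within $2A/\sqrt m$ of the absolutely convex hull of some $m$ of the vectors. There are at most $4^m$ such hulls. In dimension at most $m$, a ball is covered by $11^m$ balls that are five times smaller. Hence each hull is covered by $44^m11^m$ balls of radius $0.8A/\sqrt m$. Since $2.8<4/\sqrt2$, the induction step follows.

For arbitrary $m$, adding zero vectors gives a covering by $44^{2m}$ balls of radius $4A/\sqrt m$. With probability at least $1/2$ we have $\norm g_1\le2m$, and then $\sum g_ix_i\in2m\conv\{\pm x_i\}$. By \Href{Proposition}{prp:gauss}(i),
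\[
\Prob\Big(\Big\|\sum g_ix_i\Big\|\le8A\sqrt m\Big)\ge\tfrac12\,44^{-2m}.
\]
A change of variables gives $\Prob(g\in tK)\ge t^m\Prob(g\in K)$ for $0<t\le1$, and the first assertion follows. For the second one, argue in the same way with the covering from \Href{Proposition}{prp:pajor} and the event $\enorm g\le2\sqrt m$.
\end{proof}

\section{A space in which sampling is not optimal}\label{sec:example}

A point of our space has components in a sequence of Euclidean \emph{levels}, and the dimension is squared from one level to the next. Many components together cost little if they are sparse combinations of prescribed vectors with the same coefficients. A random sum of $k$ such points is no longer sparse on the levels of dimension below $k$, and there are about $\ln\ln k$ of these. Well-chosen signs, on the other hand, almost cancel the sum on all but a few of them. All constants in this section are absolute.

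\subsection{The construction}

For $j\ge3$ and $r\ge1$, set
\[
\lambda_j=2^j,\qquad D_j=2^{8\lambda_j},\qquad\frac1{p_j}=\frac12-\frac1{\lambda_j},\qquad
J_r=\{2^r+1,\dots,2^{r+1}\},\qquad N_r=D_{2^{r+1}}.
\]
Then $2<p_j<3$, the sets $J_r$ partition $\{3,4,\dots\}$, and
\begin{equation}\label{eq:N}
2^{8\lambda_j}\le N_r\le2^{2\lambda_j^2}\qquad\text{for }j\in J_r.
\end{equation}
For $j\in J_r$, choose a linear map $U_j\colon\R^{N_r}\to\R^{D_j}$ such that
\begin{equation}\label{eq:incoherent}
\enorm{U_je_i}=1,\qquad\enorm{\iprod{U_je_i}{U_je_l}}\le4^{-\lambda_j}\quad\text{for }i\ne l.
\end{equation}
A normalized random sign matrix will do: by Hoeffding's inequality, it fails with probability at most $N_r^2\exp(-16^{\lambda_j}/2)<1$.

For $j\in J_r$ and $t\in[\lambda_j]$, define seminorms on the pairs $(a,h)\in\R^{N_r}\times\R^{D_j}$ by
\begin{align*}
K_{j,t}(a,h)^2&=\min_{b\in\R^{N_r}}\Big(\norm{a-b}_{p_j}^2+\enorm{h-U_jb}^2+4^{-t}\norm b_1^2\Big),\\
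K_j(a,h)^2&=\frac1{\lambda_j}\sum_{t=1}^{\lambda_j}K_{j,t}(a,h)^2.
\end{align*}
Let $Z_r$ be the space of sequences $x=(x_j)_{j\in J_r}$, $x_j\in\R^{D_j}$, with
\begin{equation}\label{eq:norm}
\norm x^2=\min_{a\in\R^{N_r}}\Big(\enorm a^2+\sum_{j\in J_r}K_j(a,x_j)^2\Big).
\end{equation}
This is a quotient seminorm, and the next lemma shows that it is a norm. We define $Z$ as the $\ell_2$-sum of the finite-dimensional spaces $Z_r$, $r\ge1$. It is separable and reflexive.

\begin{lem}\label{lem:basic}
Every $x\in Z_r$ satisfies $\enorm{x_j}^2\le37\norm x^2$ for all $j\in J_r$. The points $z_i=(U_je_i)_{j\in J_r}$, $i\in[N_r]$, have norm at most $2$.
\end{lem}

\begin{proof}
Separating the $4^{\lambda_j}$ largest coordinates of $b$ from the others and using H\"older's inequality, we get $\enorm b\le4\norm b_{p_j}+2^{-\lambda_j}\norm b_1$. By~\eqref{eq:incoherent}, $\enorm{U_jb}\le\enorm b+2^{-\lambda_j}\norm b_1$. Thus, for all $a,b$ and $t\in[\lambda_j]$,
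\[
\enorm{x_j}\le4\enorm a+4\norm{a-b}_{p_j}+\enorm{x_j-U_jb}+2\cdot2^{-t}\norm b_1.
\]
Hence $\enorm{x_j}^2\le37(\enorm a^2+K_{j,t}(a,x_j)^2)$, and we average over $t$. For $z_i$, take $a=b=e_i$ everywhere. This gives $\norm{z_i}^2\le1+\sum_j1/(3\lambda_j)\le2$.
\end{proof}

\subsection{Well-chosen signs}

\begin{lem}\label{lem:infratype}
The space $Z$ has infratype $2$.
\end{lem}

\begin{proof}
Let $x^1,\dots,x^n\in Z$ be listed by non-increasing norm, with $\sum\norm{x^i}^2=1$. Let $a^i_r$ attain the minimum in~\eqref{eq:norm} for the component of $x^i$ in $Z_r$, and put $y^i_j=(a^i_r,x^i_j)$ for $j\in J_r$. By \Href{Lemma}{lem:basic},
\begin{equation}\label{eq:y}
\norm{x^i}^2=\sum_r\enorm{a^i_r}^2+\sum_jK_j(y^i_j)^2,\qquad\enorm{y^i_j}^2\le38\norm{x^i}^2\le\frac{38}i.
\end{equation}
Call $i$ \emph{early} for $j$ if $i\le D_j^4$, and \emph{late} for $j$ otherwise.

\smallskip
\noindent\emph{The signs.}
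Consider the vectors
\[
q_i=e_i\oplus\bigoplus_j\mathbf 1_{\{i>D_j^4\}}\,D_j\,y^i_j,\qquad i\in[n].
\]
Only finitely many summands are non-zero, and $\enorm{q_i}^2\le1+38\sum_jD_j^{-2}\le2$. The summand $e_i$ is added, as in~\cite{HSSZ}, to make the signs themselves subgaussian. Take the signs $\sigma_i$ given by \Href{Proposition}{prp:GS} for the vectors $q_i/\sqrt2$, and put
\[
E_j=\sum_{i\text{ early for }j}\sigma_iy^i_j,\qquad L_j=\sum_{i\text{ late for }j}\sigma_iy^i_j.
\]
Then
\begin{enumerate}
\item[(a)] the $L_3$ norm of $\sum\sigma_it_i$ is at most $C(\sum t_i^2)^{1/2}$ for all real $t_i$;
\item[(b)] the $L_3$ norm of each coordinate of $L_j$ is at most $C/D_j$.
\end{enumerate}
Applying~(a) in each coordinate and then the triangle inequality in $\ell_{p/2}$, we obtain
\begin{equation}\label{eq:khintchine}
\E\Big\|\sum\sigma_iu_i\Big\|_p^2\le C\sum\norm{u_i}_p^2\qquad\text{for all }u_i\in\ell_p,\quad2\le p\le3.
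\end{equation}
Using $a=\sum_i\sigma_ia^i_r$ in~\eqref{eq:norm}, we get
\[
\Big\|\sum_i\sigma_ix^i\Big\|^2\le\sum_r\Big|\sum_i\sigma_ia^i_r\Big|^2+2\sum_jK_j(E_j)^2+2\sum_jK_j(L_j)^2.
\]
It suffices to bound the expectation of each of the three sums by a constant. For the first one, this follows from~\eqref{eq:y} and~\eqref{eq:khintchine}.

\smallskip
\noindent\emph{Early indices.}
Put $\tau_i=\lceil\log_2(2i)\rceil$, so that $\sum4^{-\tau_i}\le1$. Fix $j$ and $t\in[\lambda_j]$. If $t>\tau_i$, let $b^i$ attain the minimum in $K_{j,t-\tau_i}(y^i_j)$; otherwise let $b^i=0$. We estimate $K_{j,t}(E_j)$ using $b=\sum\sigma_ib^i$, where $i$ runs over the early indices. By the Cauchy--Schwarz inequality,
\[
4^{-t}\norm b_1^2\le\sum_{i\text{ early}}4^{-(t-\tau_i)}\norm{b^i}_1^2.
\]
The other two terms in the definition of $K_{j,t}$ are handled by~\eqref{eq:khintchine}. Therefore,
\[
\E K_{j,t}(E_j)^2\le C\sum_{i\text{ early},\ \tau_i<t}K_{j,t-\tau_i}(y^i_j)^2+C\sum_{i\text{ early},\ \tau_i\ge t}\enorm{y^i_j}^2.
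\]
Averaging over $t$ gives
\[
\E K_j(E_j)^2\le C\sum_{i\text{ early for }j}\Big(K_j(y^i_j)^2+\frac{\tau_i}{\lambda_j}\norm{x^i}^2\Big).
\]
If $i$ is early for $j$, then $\tau_i\le33\lambda_j$. Since $\lambda_j=2^j$, the sum of $\tau_i/\lambda_j$ over all such $j$ is at most $66$. By~\eqref{eq:y}, $\sum_j\E K_j(E_j)^2\le C$.

\smallskip
\noindent\emph{Late indices.}
Write $L_j=(\alpha_j,h_j)$. The choice $b=0$ gives $K_j(L_j)^2\le\norm{\alpha_j}_{p_j}^2+\enorm{h_j}^2$. By~(b), $\E\enorm{h_j}^2\le C/D_j$, which is summable.

For $l\in[N_r]$, let $\theta_{r,l}=\sum_i\iprod{a^i_r}{e_l}^2$. Then $\sum_{r,l}\theta_{r,l}\le1$. By~(a) and~(b), for $j\in J_r$ we have
\[
\E\norm{\alpha_j}_{p_j}^2\le Cs_j^{2/p_j},\qquad\text{where}\quad s_j=\sum_{l\in[N_r]}\min\{\theta_{r,l},2^{-\lambda_j}\}^{p_j/2}.
\]
Since $2/p_j=1-2/\lambda_j$, we have $s_j^{2/p_j}\le4\max\{s_j,2^{-\lambda_j}\}$. It remains to show that $\sum_js_j\le3$. This follows from the inequality
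\[
\sum_{j\ge3}\min\{\theta,2^{-\lambda_j}\}^{p_j/2}\le3\theta,\qquad0<\theta\le1.
\]
To check it, write $\theta=2^{-u}$. The terms with $\lambda_j\ge u$ are at most $2^{-\lambda_j}$ and add up to at most $2\theta$. Since $p_j/2\ge1+2/\lambda_j$, a term with $\lambda_j<u$ is at most $\theta\,4^{-u/\lambda_j}$. For these terms the ratios $u/\lambda_j$, in increasing order, exceed $1,2,4,\dots$, so they add up to at most $\theta$.
\end{proof}

\subsection{Random signs}

\begin{proof}[Proof of \Href{Theorem}{thm:example}]
Parts~(i) and~(ii) follow from \Href{Lemma}{lem:infratype} and \Href{Lemma}{lem:halving}.

For $k\ge N_1$, choose $r$ with $N_r\le k<N_{r+1}$. Then $\ln\ln k\le3+2^{r+2}\le6\cdot2^r$. Write $N=N_r$, and let $Q_k=\{\pm z_i/2:i\in[N]\}$, with the points $z_i\in Z_r$ from \Href{Lemma}{lem:basic}. The sample mean is distributed as $G/(2\sqrt k)$, where
\[
G=\frac1{\sqrt k}\sum_{s=1}^k\eps_sz_{i_s}
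\]
and the indices $i_s$ are uniform in $[N]$, independent of each other and of the signs.

Fix $j\in J_r$, and abbreviate $\lambda=\lambda_j$ and $u_i=U_je_i$. By~\eqref{eq:N} and~\eqref{eq:incoherent}, the variable $\enorm{G_j}^2$ has mean $1$ and variance at most $2(16^{-\lambda}+1/N)\le4\cdot16^{-\lambda}$. Next, $\iprod{G_j}{u_i}=\eta_i+\eta_i'$, where
\[
\eta_i=\frac1{\sqrt k}\sum_{s:\,i_s=i}\eps_s,\qquad\eta_i'=\frac1{\sqrt k}\sum_{s:\,i_s\ne i}\eps_s\iprod{u_{i_s}}{u_i}.
\]
We have $\E\eta_i^4\le1/(kN)+3/N^2\le4/N^2$, so $\E\max_i\enorm{\eta_i}\le(4/N)^{1/4}\le2\cdot4^{-\lambda}$. The standard bound for a maximum of subgaussian variables gives $\E\max_i\enorm{\eta_i'}\le4^{-\lambda}\sqrt{2\ln(2N)}\le2\lambda4^{-\lambda}$. By the inequalities of Chebyshev and Markov,
\begin{equation}\label{eq:good}
\enorm{G_j}\ge\tfrac12\qquad\text{and}\qquad\max_i\enorm{\iprod{G_j}{u_i}}\le2^{-\lambda}
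\end{equation}
with probability at least $1-8\cdot16^{-\lambda}-3\lambda2^{-\lambda}$. These failure probabilities are summable in $j$. Thus, with probability tending to one as $k\to\infty$, \eqref{eq:good} holds for all $j\in J_r$.

Assume that it does. Taking the inner product of $G_j=(G_j-U_jb)+U_jb$ with $G_j/\enorm{G_j}$, we find that
\[
\tfrac12\le\enorm{G_j}\le\enorm{G_j-U_jb}+2\cdot2^{-t}\norm b_1\qquad\text{for all $b$ and all }t\in[\lambda_j].
\]
Hence $K_j(a,G_j)^2\ge1/20$ for every $a$. Consequently, $\norm G^2\ge2^r/20\ge(\ln\ln k)/120$, which proves~(iii).
\end{proof}

\section{A trick: using the hypothesis twice}\label{sec:trick}

In this section, $X$ is finite-dimensional and has the small ball property with constant $\beta$. All constants depend only on $\beta$. If $x_1,\dots,x_m\in\ball_X$ satisfy $\norm{\sum a_ix_i}\ge\frac12\norm a_1$ for all $a$, then
\[
\beta^m\le\Prob(\norm g_1\le2\sqrt m)\le\frac{(4\sqrt m)^m}{m!}\le\Big(\frac{4e}{\sqrt m}\Big)^m.
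\]
So $m$ is bounded in terms of $\beta$, and \Href{Proposition}{prp:Bconvex} applies.

\subsection{Almost biorthogonal systems}

The first lemma is a standard determinant argument from the theory of weak type and cotype; compare~\cite{MiP,Paj,Pis88}.

\begin{lem}\label{lem:basis}
For every operator $v\colon X\to\ell_2^n$ there is an orthonormal basis $u_1,\dots,u_n$ such that the orthogonal projections $P_l$ onto the spans of $u_l,\dots,u_n$ satisfy
\[
\norm{P_lv}\le\frac{Cw(v)}{\sqrt l},\qquad l\in[n].
\]
Moreover, $P_lv=0$ if $l>\dim X$.
\end{lem}

\begin{proof}
Choose the unit vectors $u_l$ successively, each orthogonal to the previous ones and maximizing $s_l=\norm{v^*u_l}$. Then $s_l=\norm{P_lv}$ is non-increasing. Take $x_l\in\ball_X$ with $\iprod{vx_l}{u_l}=s_l$. Since $\enorm{P_lvx_l}\le s_l$, we have $P_lvx_l=s_lu_l$.

Fix $m$ with $s_m>0$. The matrix $M=(\iprod{vx_i}{u_l})_{l,i\in[m]}$ is triangular, and $\det M\ge s_m^m$. In particular, $m\le\dim X$. The set $K=\{a\in\R^m:\norm{\sum a_ix_i}\le\sqrt m\}$ has volume at least $\beta^m$, while $\E\max_{y\in MK}\iprod gy\le\sqrt m\,w(v)$. By \Href{Proposition}{prp:gauss}(iii), $\beta s_m\le Cw(v)/\sqrt m$.
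\end{proof}

\begin{lem}\label{lem:diagonal}
Let $(\xi_i,F_i)$, $i\in[k]$, be independent random pairs in $\ball_X\times X^*$, with each $F_i$ symmetric. Suppose that $\sum_i\E F_i(x)^2\le\varkappa^2$ for all $x\in\ball_X$. Then
\[
\sum_{i=1}^k\E F_i(\xi_i)\le C\sqrt k\;\E\Big\|\sum_{i=1}^kF_i\Big\|+2k\varkappa.
\]
\end{lem}

\begin{proof}
Fix a realization. Put $vx=(F_i(x))_{i\in[k]}$ and $\rho_i=(\sum_{l\ne i}F_l(\xi_i)^2)^{1/2}$. The vector $v\xi_i$ is at distance $\rho_i$ from $F_i(\xi_i)e_i$. So the projections from \Href{Lemma}{lem:basis} satisfy
\[
\enorm{F_i(\xi_i)}\,\enorm{P_le_i}\le\frac{Cw(v)}{\sqrt l}+\rho_i.
\]
Since $\sum_i(1-\enorm{P_le_i}^2)=l-1$, at most $2(l-1)$ indices have $\enorm{P_le_i}<1/2$. Thus at most $2(l-1)$ of the numbers $F_i(\xi_i)-2\rho_i$ exceed $2Cw(v)/\sqrt l$. Taking $l=\lceil s/2\rceil$, we see that the $s$-th largest of them is at most $3Cw(v)/\sqrt s$. Summation gives
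\[
\sum_iF_i(\xi_i)\le C\sqrt k\,w(v)+2\sum_i\rho_i.
\]
Now take expectations. By independence, $\E\rho_i^2\le\varkappa^2$. By \Href{Proposition}{prp:Bconvex}(i) and symmetry, $\E w(v)\le C\,\E\norm{\sum F_i}$.
\end{proof}

\subsection{Balancing with coefficients dominated by a Gaussian vector}

\begin{lem}\label{lem:coefficients}
Let $x_1,\dots,x_m\in\ball_X$ and $t_1,\dots,t_m\ge0$. There is a symmetric random vector $a\in\R^m$ such that
\begin{enumerate}
\item[\textup{(i)}] $\norm{\sum a_ix_i}\le4\sqrt m$ almost surely;
\item[\textup{(ii)}] $\E\Psi(a)\le\E\Psi(g)$ for every non-negative convex function $\Psi$;
\item[\textup{(iii)}] $\sum t_i\,\E a_i^2\ge c\sum t_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume that $t_1\ge\dots\ge t_m$. Consider the blocks $\{2^r,\dots,2^{r+1}-1\}$, $r\ge0$, that are contained in $[m]$. On each block $S$, independently, let $(a_i)_{i\in S}$ be a standard Gaussian vector conditioned on $\norm{\sum_{i\in S}a_ix_i}\le\sqrt{|S|}$. Set the remaining coordinates to zero. Then~(i) follows by summing a geometric series, and~(ii) follows from \Href{Proposition}{prp:gauss}(ii) and Jensen's inequality.

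In $\R^s$, a volume estimate gives $\Prob(\enorm g\le\beta\sqrt s/4)\le(\sqrt e\beta/4)^s\le\beta^s/2$. We have conditioned on an event of probability at least $\beta^{|S|}$, so $\sum_{i\in S}\E a_i^2\ge\beta^2|S|/32$. Hence
\[
\sum_it_i\,\E a_i^2\ge\frac{\beta^2}{32}\sum_{r:\ 2^{r+1}-1\le m}2^r\,t_{2^{r+1}-1}\ge\frac{\beta^2}{64}\sum_it_i.
\]
In the last step we used that the corresponding intervals $[2^{r+1}-1,2^{r+2}-1)$ cover $[m]$.
\end{proof}

\subsection{How the two steps are combined}

The trivial bound for the left-hand side in the next lemma is $n^{1/2}\norm v$. The point is that the exponent $1/2$ can be lowered. Any smaller exponent would produce an iterated logarithm.

\begin{lem}\label{lem:key}
Let $(\xi,\phi)$ be a finitely valued random pair in $\ball_X\times\R^n$ such that $\E\iprod\phi y^2\le\enorm y^2$ for all $y\in\R^n$. Then every operator $v\colon X\to\ell_2^n$ satisfies
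\[
\E\iprod{v\xi}\phi\le C\big(w(v)+n^{3/8}\norm v\big).
\]
\end{lem}

\begin{proof}
Put $R=\norm v$. Replace $\phi$ by zero whenever $\iprod{v\xi}\phi<0$ or $\enorm\phi>n^{5/8}$. Since $\E\enorm\phi^2\le n$, this decreases the left-hand side by at most $n^{3/8}R$. So we may assume that $\iprod{v\xi}\phi\ge0$ and $\enorm\phi\le n^{5/8}$.

Let $m=\lceil n^{3/4}\rceil$, and take an $m\times m$ array $(\xi_{bi},\phi_{bi})$ of independent copies of $(\xi,\phi)$. Given the array, draw vectors $a_b\in\R^m$, $b\in[m]$, independently. The law of $a_b$ is a fixed function of the $b$-th row: it is the one given by \Href{Lemma}{lem:coefficients} for $x_i=\xi_{bi}$ and $t_i=\iprod{v\xi_{bi}}{\phi_{bi}}$. Set
\[
\Xi_b=\frac1{4\sqrt m}\sum_ia_{bi}\xi_{bi},\qquad\Phi_b=\frac1{\sqrt m}\sum_ia_{bi}\phi_{bi}.
\]
The pairs $(\Xi_b,\Phi_b)$ are independent, identically distributed, and symmetric, and $\Xi_b\in\ball_X$. By \Href{Lemma}{lem:coefficients}(ii), the conditional covariance matrix of $a_b$ is at most the identity. In particular, $\E\iprod{\Phi_b}y^2\le\enorm y^2$ for all $y$.

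\smallskip
\noindent\emph{The correlation survives.}
Let $(\gamma_{il})$ be the conditional covariance matrix of $a_1$. Then
\[
4\,\E\iprod{v\Xi_1}{\Phi_1}=\frac1m\,\E\sum_{i,l}\gamma_{il}\iprod{v\xi_{1i}}{\phi_{1l}}.
\]
The diagonal terms are bounded from below by \Href{Lemma}{lem:coefficients}(iii). For the others we use the Cauchy--Schwarz inequality, together with $\sum\gamma_{il}^2\le m$ and $\E\iprod{v\xi_{1i}}{\phi_{1l}}^2\le R^2$ for $i\ne l$. This gives
\begin{equation}\label{eq:first}
4\,\E\iprod{v\Xi_1}{\Phi_1}\ge c\,\E\iprod{v\xi}\phi-\sqrt m\,R.
\end{equation}

\smallskip
\noindent\emph{The second use of the hypothesis.}
Apply \Href{Lemma}{lem:diagonal} to the $m$ pairs $(\Xi_b,v^*\Phi_b)$ with $\varkappa=\sqrt m\,R$. Then use \Href{Lemma}{lem:coefficients}(ii), conditionally on the array, to replace the vectors $a_b$ by Gaussian vectors one at a time. We obtain
\begin{equation}\label{eq:second}
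\E\iprod{v\Xi_1}{\Phi_1}\le C\,\E\norm{v^*\Gamma}+2\sqrt m\,R,\qquad\text{where}\quad\Gamma=\frac1m\sum_{b,i}g_{bi}\phi_{bi}.
\end{equation}

\smallskip
\noindent\emph{The Gaussian term.}
Given the array, $\Gamma$ is Gaussian with covariance $\Sigma=m^{-2}\sum\phi_{bi}\otimes\phi_{bi}$. The matrix $\E\Sigma$ is at most the identity, and in the Hilbert--Schmidt norm
\[
\E\norm{\Sigma-\E\Sigma}_{\mathrm{HS}}^2\le\frac{\E\enorm\phi^4}{m^2}\le\frac{n^{5/4}\cdot n}{n^{3/2}}=n^{3/4}.
\]
If $y$ is a unit eigenvector of $\Sigma$ with eigenvalue $\mu>2$, then $\mu\le2(\mu-1)^2\le2\iprod{(\Sigma-\E\Sigma)y}y^2$. So the eigenvalues greater than $2$ add up to at most $2\norm{\Sigma-\E\Sigma}_{\mathrm{HS}}^2$. Splitting $\Gamma$ between the corresponding eigenspaces and their orthogonal complement, we get
\begin{equation}\label{eq:third}
\E\norm{v^*\Gamma}\le\sqrt2\,w(v)+\sqrt2\,n^{3/8}R.
\end{equation}
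Since $\sqrt m\le2n^{3/8}$, the lemma follows from~\eqref{eq:first}, \eqref{eq:second}, and~\eqref{eq:third}.
\end{proof}

\section{Return of the iterated logarithm. Upper bounds and problems}\label{sec:final}

\subsection{Summing over the levels}

\begin{prp}\label{prp:main}
Let $d\ge3$, and let $X$ be a space of dimension at most $d$ that has the small ball property with constant $\beta$. Then $T_2(X)\le C(\beta)\sqrt{\ln\ln d}$.
\end{prp}

\begin{proof}
Let $x_1,\dots,x_n\in X$ be non-zero with $\sum\norm{x_i}^2=1$. Let $f_1,\dots,f_n\in X^*$ be such that the operator $vx=(f_i(x))_{i\in[n]}$ has $w(v)\le1$. By \Href{Proposition}{prp:Bconvex}(ii), it suffices to show that $\sum f_i(x_i)\le C\sqrt{\ln\ln d}$.

Let $(\xi,\phi)$ take the value $(x_i/\norm{x_i},\,e_i/\norm{x_i})$ with probability $\norm{x_i}^2$. Then $\E\iprod\phi y^2=\enorm y^2$ and $\E\iprod{v\xi}\phi=\sum f_i(x_i)$.

Put $t_0=1$ and $t_j=2^{(5/4)^j}$ for $j\ge1$. Let $L$ be the least integer with $t_L>d$, so that $L\le C\ln\ln d$. Take the basis from \Href{Lemma}{lem:basis}, and let $\Pi_j$ be the orthogonal projection onto the span of the vectors $u_l$ with $t_j\le l<t_{j+1}$. Then
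\[
v=\sum_{j<L}\Pi_jv,\qquad\operatorname{rank}\Pi_j\le3t_j^{5/4},\qquad\norm{\Pi_jv}\le Ct_j^{-1/2}.
\]
Apply \Href{Lemma}{lem:key} to $(\xi,\Pi_j\phi)$ and $\Pi_jv$ in the range of each non-zero $\Pi_j$. Since $\frac54\cdot\frac38-\frac12=-\frac1{32}$, we obtain
\begin{equation}\label{eq:levels}
\sum_if_i(x_i)\le C\sum_{j<L}\big(w(\Pi_jv)+t_j^{-1/32}\big)\le C+C\sum_{j<L}w(\Pi_jv).
\end{equation}

Let $j_0=\lceil\sqrt L\,\rceil$. Each $w(\Pi_jv)$ is at most $1$, so the terms with $j<j_0$ contribute at most $j_0$ to the last sum. For $j_0\le j<L$, the functionals $F_j=v^*\Pi_jg$ are independent and symmetric. Choose $\xi_j\in\ball_X$ as a measurable function of $F_j$ with $F_j(\xi_j)=\norm{F_j}$. We have $\E\norm{\sum F_j}\le1$, and \Href{Lemma}{lem:basis} allows us to take $\varkappa=Ct_{j_0}^{-1/2}$ in \Href{Lemma}{lem:diagonal}. Therefore,
\[
\sum_{j_0\le j<L}w(\Pi_jv)\le C\sqrt L+Cj_0^2\,t_{j_0}^{-1/2}\le C\sqrt L.
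\]
Thus the right-hand side of~\eqref{eq:levels} is at most $C\sqrt L$.
\end{proof}

\begin{proof}[Proof of \Href{Theorem}{thm:upper}]
By \Href{Lemma}{lem:small}, the space $X$ and all its subspaces have the small ball property with constant $c/A$. Apply \Href{Proposition}{prp:main} to the span of the given $n$ vectors, or to $X$ itself.
\end{proof}

\begin{proof}[Proof of \Href{Theorem}{thm:weak}]
(i) By \Href{Lemma}{lem:halving} and \Href{Lemma}{lem:small}, spaces of both classes have the small ball property. So the upper bound follows from \Href{Proposition}{prp:main}. The lower bound for $Z$ follows from \Href{Theorem}{thm:example}(iii) and~\eqref{eq:maurey} for large $n$, and from $T_2(Z,n)\ge1$ for the remaining $n$. Since $Z$ has the small ball property, it has non-trivial type, as noted at the start of \Href{Section}{sec:trick}. The proof of \Href{Lemma}{lem:basis} applies without change to the reflexive space $Z$. Hence $Z$ has weak type $2$.

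(ii) Both $X$ and $X^*$ have the small ball property. Let $E\subset X$ have dimension $d$. Then $E$ inherits the property from $X$, and $E^*$ inherits it from $X^*$ by the Hahn--Banach theorem. By Kwapie\'n's theorem~\cite{Kwa}, the distance from $E$ to $\ell_2^d$ is at most the product of the type $2$ and cotype $2$ constants of $E$. The latter is at most $T_2(E^*)$. It remains to apply \Href{Proposition}{prp:main} to $E$ and to $E^*$.
\end{proof}

\subsection{Open problems}

Our constant $C(A)$ passes through the $K$-convexity theorem. In the applications of~\cite{IvaA}, the constant $A$ itself grows with the dimension, so an explicit dependence would be useful.

\begin{Problem}
Can $C(A)$ in \Href{Theorem}{thm:upper} be taken polynomial in $A$?
\end{Problem}

In the proof of \Href{Theorem}{thm:weak}(ii) we treated a space and its dual separately, which may be wasteful.

\begin{Problem}
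Is there a weak Hilbert space in which the largest distance from a $d$-dimensional subspace to $\ell_2^d$ grows at least like a positive power of $\ln\ln d$?
\end{Problem}

\end{document}
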